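\documentclass{ifacconf}

\usepackage{amssymb,amsmath}
\usepackage{natbib}
\renewcommand\phi{\varphi}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\lmax}{\lambda_{\max}}
\begin{document}
\begin{frontmatter}

\title{Threshold of Absolute Synchronization in Networks with Resonant Delays and Its Application to Neural Mass Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Undirected connected networks of identical stable linear systems with scalar input and output, zero static gain, and heterogeneous monotone Lipschitz diffusive couplings are considered. The question is how strong a coupling can be overcome by a time-varying delay common to all links. Synchronization, which here means convergence to the common equilibrium, is required for all initial functions and all couplings with a given slope bound. The delay $\tau$ is smooth and periodic, satisfies $\dot\tau<1$, and crosses a multiple of its period transversally. Let $\Lambda>1$ be the least factor by which it stretches or compresses signals at these crossings. In the limit of long delays the threshold of the coupling strength is proved to be $(2+o(1))\Lambda/\|h\|_1$ as $\Lambda\to\infty$, where $h$ is the impulse response of a node. For neural mass model populations and $\Lambda\ge2$ it lies between $\ee\Lambda-12$ and $\ee\Lambda+2$, while without delay it equals $2$. Thus every such network is globally synchronized by a suitable delay. For these populations no sufficiently long delay, periodic or not, with $1/\Lambda\le1-\dot\tau\le\Lambda$ has a threshold above $240\Lambda$.
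\end{abstract}

\end{frontmatter}

\section{Introduction}

Whether coupled units settle into a common regime is a basic question about physical, technical and biological networks \citep{ARE08}. In neuroscience it is often posed for the neural mass model (NMM) of \cite{JAN95}, in which a population is a linear filter driven by a sigmoidal function. Both the shape of this function and the initial state are poorly known. It is therefore desirable to have conditions that are global and hold for a whole class of couplings.

Such conditions were obtained from the circle criterion by \cite{PLO21}. \cite{PLO22} extended them to time-varying delays by means of the criterion of \cite{CHU95} and \cite{BRY19}. In terms of the coupling strength $K$ and the rate constant $\alpha$ defined below, his conditions for NMM networks are $K<1/2$ and $\alpha K\sup\tau<1$, so the delay $\tau$ is treated as a harmful factor. Long constant delays indeed restrict the admissible coupling \citep{MAI18}. Fast modulation of a delay is known to enlarge regions of linear stability \citep{MIC05,GJU14}. Slow modulation acts differently. \cite{OTT17} found that the properties of a system with periodic delay depend on whether the circle map $t\mapsto t-\tau(t)$ is mode-locked. In the locked case signals are repeatedly stretched near some instants and compressed near others \citep{MUL18,MUL19}. The same instants govern the analyticity of solutions \citep{MAL14}.

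In the NMM network of \cite{PLO22} the nodes exchange derivatives of their potentials, so a node rejects both slow and fast signals. This suggests a question that does not seem to have been asked: \emph{how strong a nonlinear coupling can be overcome, globally, by a time-varying delay?} It is answered here for long periodic delays that are common to all links and cross a multiple of their period. The answer depends on one number $\Lambda$, computed from the slopes of the delay at the crossings. For stable nodes with zero static gain and monotone Lipschitz couplings, the threshold is asymptotic to $2\Lambda/\|h\|_1$ as $\Lambda\to\infty$, on every connected undirected graph (Theorems~\ref{th1} and~\ref{th2}). For the NMM it is $\ee\Lambda+O(1)$ (Theorem~\ref{th3}). No long delay with the same rate bounds improves on this by more than a constant factor (Theorem~\ref{th4}).

Several ideas are borrowed. The contraction of derivatives at stretching instants underlies the criterion for laminar chaos of \cite{MUL18}. Centering a nonlinearity goes back to \cite{ZAM66}. Fitting a nonlinearity to a periodic signal is familiar from counterexamples to the Kalman conjecture \citep{SEI21}. The pulses in Theorem~\ref{th4} resemble the temporal solitons of \cite{YAN19}.

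Section~\ref{sec:prel} introduces the network, the delays and the NMM. The bounds on the threshold are derived in Sec.~\ref{sec:main}. Section~\ref{sec:ex} contains examples, and Sec.~\ref{sec:concl} concludes the paper.

{\bf Notation.} The Euclidean norm is $|\cdot|$, and $\|\cdot\|_1$ is the $L^1$ norm; $s_+=\max\{s,0\}$; $*$ is convolution on $\mathbb R$ and $\circ$ is composition; $j=\sqrt{-1}$; $\|W\|_\infty=\sup_\omega|W(j\omega)|$.

\section{Preliminaries}\label{sec:prel}

\subsection{Synchronization}

Consider $N\ge2$ systems with scalar inputs and outputs
\begin{equation}\label{net}
\begin{gathered}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\\
u_i(t)=\phi_i\big(\sigma_i(t-\tau(t))\big),\quad
\sigma_i=\sum_{k=1}^N\gamma_{ik}(y_i-y_k).
\end{gathered}
\end{equation}
The weights $\gamma_{ik}=\gamma_{ki}\ge0$ define a connected graph. Thus $\sigma=Ly$, where $L$ is the Laplace matrix, whose largest eigenvalue is denoted by $\lmax$. The delay is continuous and bounded.

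Throughout, $A$ is Hurwitz, and $W(p)=C(pI-A)^{-1}B$ satisfies $W\not\equiv0$ and $W(0)=0$. Hence the impulse response $h(t)=C\ee^{At}B$ and the step response $S(t)=\int_0^th$ decay exponentially. Both are extended by zero to $t<0$. Let $dh$ be the distributional derivative of $h$, including the jump at zero. Put
\[
\begin{gathered}
a_0=\|h\|_1,\quad a_1=\|S\|_1,\quad a_2=|h(0)|+\int_0^\infty|\dot h|,\\
a_3=\max\{a_0,\,a_1a_2/a_0\}.
\end{gathered}
\]
Since $\int h=0$, one has $\int h_+=a_0/2$.

The couplings are said to have \emph{strength} $K$ if every $\phi_i$ is nondecreasing, vanishes at zero, and has Lipschitz constant at most $\mu=K/\lmax$. The network is \emph{absolutely synchronized} at strength $K$ if $x_i(t)-x_k(t)\to0$ for all $i,k$, all such couplings and all continuous initial functions. The supremum of these $K$ is the \emph{threshold} $K^*$. Since $A$ is Hurwitz, synchronized solutions tend to zero.

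Two reductions are needed. First, let $\tau$ be positive and $T$-periodic, and let a solution $x$ not tend to zero. Put $X(t)=\sup_{s\le t}|x(s)|$. There are $c>0$ and $t_n\to\infty$ with $|x(t_n)|\ge cX(t_n)$. The functions $x(\cdot+\lfloor t_n/T\rfloor T)/X(t_n)$ solve \eqref{net} with the couplings $\phi_i(X(t_n)\,\cdot)/X(t_n)$, which have the same strength. By the Arzel\`a--Ascoli theorem, a subsequence of solutions and couplings converges. The limit is a nonzero bounded solution on a half-line $(-\infty,t_*]$. Saturate the limit couplings outside the range of this solution and continue it to the right. It remains bounded, which proves the following.

\begin{lem}\label{lem1}
Let $\tau$ be positive and periodic. If, for all couplings of strength $K$, zero is the only solution of \eqref{net} bounded on $\mathbb R$, then the network is absolutely synchronized at strength $K$.
\end{lem}

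Second, put $R(t)=t-\tau(t)$ and consider the scalar loop
\begin{equation}\label{scal}
\sigma=h*u,\qquad u=\phi(\sigma\circ R),
\end{equation}
where $\phi$ is nondecreasing with Lipschitz constant $K$. Adding a constant to $\phi$ does not change $\sigma$, so one may assume $\phi(0)=0$. Let $L\nu=\lmax\nu$, $\nu\ne0$. Put $\phi_i(s)=\nu_i\phi(s/\nu_i)/\lmax$, and $\phi_i=0$ if $\nu_i=0$. These couplings have strength $K$, and $y=\nu\sigma/\lmax$ is an output of \eqref{net}. The components of $\nu$ are not all equal.

\begin{lem}\label{lem2}
If \eqref{scal} has a solution $\sigma$ that does not tend to zero, then $K^*\le K$ on every graph.
\end{lem}

\subsection{Resonant Delays}\label{sec:res}

Let
\begin{equation}\label{delay}
\tau(t)=T\theta(t/T),
\end{equation}
where the \emph{shape} $\theta$ is a positive $1$-periodic $C^2$ function with $\theta'<1$. The parameter $T$ scales the delay and its period together, and leaves the range of $\dot\tau$ unchanged. For a given shape and graph put
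\[
K_-=\liminf_{T\to\infty}K^*,\qquad K_+=\limsup_{T\to\infty}K^*.
\]

The shape is called \emph{resonant} if it takes an integer value $\ell$ and $\theta'(p)\ne0$ whenever $\theta(p)=\ell$. This integer is unique, because $\max\theta-\min\theta<1$. The points $p$ are the fixed points of the increasing map $f(s)=s-\theta(s)+\ell$. They are alternately \emph{stretching}, $f'(p)<1$, and \emph{compressing}, $f'(p)>1$. The \emph{index} of the shape is
\begin{equation}\label{index}
\Lambda=\min_p\max\{f'(p),\,1/f'(p)\}>1 .
\end{equation}

Fix $q\in(1/\Lambda,1)$. Choose $r>0$ so small that the $2r$-neighborhoods of the fixed points are disjoint, the image of each meets no other, and on each of them $f'<q$ or $f'>1/q$. At distance at least $r$ from the fixed points one has $|f(s)-s|\ge\epsilon_0$ for some $\epsilon_0>0$. Choose $\delta\in(0,r)$ with $q(r+\delta)<r$ and $\delta\max f'<\epsilon_0/2$. Put
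\[
J_p=[p-r,p+r],\qquad \tilde J_p=[p-r-\delta,p+r].
\]
Let $J^-$ and $J^+$ be the unions of the $J_p$ over the stretching and the compressing points, respectively. A \emph{step} is a passage from $s$ to $f(s-s')$ with $0\le s'\le\delta$. The following properties hold.
\begin{enumerate}
\item[(Z1)] If $p$ is stretching, then $f(\tilde J_p)\subset J_p$.
\item[(Z2)] If $p$ is compressing, then $f(\tilde J_p)\cap J^+\subset J_p$.
\item[(Z3)] There is $n_0$ such that a sequence of steps starting outside $J^+$ stays outside $J^+$ and reaches $J^-$ in at most $n_0$ steps.
\end{enumerate}
The first two follow from the choice of $r$ and $\delta$. For the third, note that each component of $\mathbb R\setminus J^+$ contains exactly one interval $J_p\subset J^-$. A step from any other point of this component moves towards $J_p$ by at least $\epsilon_0/2$. It cannot jump over $J_p$, because $f$ is increasing.

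Below, all these sets are multiplied by $T$ and keep their names, and $F(t)=Tf(t/T)$. Then $R=F-\ell T$, and the shift by $\ell T$ preserves $J^-$ and $J^+$.

\subsection{Neural Mass Model}

The NMM populations of \cite{PLO22} obey
\[
\dot y_{1i}=-2\alpha y_{1i}-\alpha^2y_{2i}+\alpha\beta u_i,\qquad \dot y_{2i}=y_{1i},
\]
with $\alpha,\beta>0$, outputs $y_{1i}$, and logistic couplings
\begin{equation}\label{logi}
\phi_i(s)=g_i\big[\Sigma(s-k_{0i})-\Sigma(-k_{0i})\big],\quad \Sigma(s)=\frac1{1+\ee^{-s}},
\end{equation}
where $g_i>0$. Measure time in units of $1/\alpha$ and absorb $\beta$ into the couplings. Then \eqref{logi} has strength $K=\beta\lmax\max_ig_i/4$, and
\begin{equation}\label{nmm}
W(p)=\frac p{(p+1)^2},\quad h(t)=(1-t)\ee^{-t},\quad S(t)=t\ee^{-t}.
\end{equation}
Here $\|W\|_\infty=1/2$, $a_0=2/\ee$, $a_1=1$, $a_2=2+2\ee^{-2}$ and $a_3=\ee+1/\ee$. Note also that $0.3\le h\le1$ on $[0,1/2]$.

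For a constant delay the small-gain theorem gives $K^*\ge2$. Linear couplings give $K^*\le1/|W(j\omega)|$ whenever $W(j\omega)\ee^{-j\omega\tau}>0$. Hence $K^*=2$ for $\tau=0$, and $K^*\to2$ for long constant delays.

\section{Main Result}\label{sec:main}

\subsection{Synchronization Conditions. General Case}

Let $\theta$ be resonant, and suppose first that
\begin{equation}\label{cond}
K<\frac{2\Lambda^2}{a_0\Lambda+a_3}.
\end{equation}
Fix $q\in(1/\Lambda,1)$ with $Kq(a_0+qa_3)<2$. Take a solution bounded on $\mathbb R$ and put $Y=\sup|\sigma|$. By Lemma~\ref{lem1} it suffices to show that $Y=0$, since then $u=0$ and $x=0$.

Put $v=\sigma\circ R$ and $\zeta=L\,S*u$. Then
\[
\sigma=\dot\zeta=L\,h*u,\quad \dot\sigma=L\,dh*u,\quad \ddot\sigma=L\,dh*\dot u .
\]
Hence for $T\ge1$ the functions $\zeta$, $\dot\sigma$, $\ddot\sigma$, $\dot v$, $\ddot v$, $\lmax u$ and $\lmax\dot u$ are essentially bounded by constant multiples of $Y$. In this subsection constants depend only on the node, $\theta$, $K$ and $q$.

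The letter $E$ denotes any bound of the form $c_1\ee^{-c_2T}Y$ with $c_1,c_2>0$. Such bounds absorb powers of $T$. In each convolution below, the lags greater than $\delta T$ contribute at most $E$.

Center the couplings by writing $u=\frac\mu2v+\psi$. The functions $\phi_i(s)-\mu s/2$ have Lipschitz constant $\mu/2$, so
\[
|\psi|\le\tfrac\mu2|v|,\qquad |\dot\psi|\le\tfrac\mu2|\dot v|\quad\text{a.e.}
\]

\emph{Stretching zones.} Let $P_1$ and $P_2$ be the essential suprema of $|\dot\sigma|$ and $|\ddot\sigma|$ on $J^-$. By (Z1) and $\ddot R=O(1/T)$, on every stretching interval $\tilde J_p$ one has
\[
|\dot v|\le qP_1,\qquad |\ddot v|\le q^2P_2+O(1/T)P_1 .
\]
Moving one derivative from the kernel to the linear part gives
\[
\begin{aligned}
\dot\sigma&=L\big(h*\dot\psi+\tfrac\mu2\,S*\ddot v\big),\\
\ddot\sigma&=L\big(dh*\dot\psi+\tfrac\mu2\,h*\ddot v\big).
\end{aligned}
\]
Therefore the vector $P$ with components $P_1,P_2$ satisfies, componentwise,
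\begin{equation}\label{mat}
P\le\Big(\frac{Kq}2M+O(1/T)\Big)P+E,\quad
M=\begin{bmatrix}a_0&qa_1\\a_2&qa_0\end{bmatrix}.
\end{equation}
Applying $M$ to the positive vector $(1,a_2/a_0)$ shows that its spectral radius is at most $a_0+qa_3$. By the choice of $q$, it follows that $P_1,P_2\le E$ for large $T$. Since $\sigma=L\,S*\dot u$, also $|\sigma|\le E$ on $J^-$.

\emph{Intermediate points.} One has
\[
|\sigma(t)|\le Ka_0\sup_{0\le s\le\delta T}|\sigma(R(t-s))|+E,
\]
and the same bound holds for $|\zeta(t)|$ with $a_1$ in place of $a_0$. Using these bounds at most $n_0+1$ times together with (Z3), one obtains
\begin{equation}\label{out}
|\sigma|+|\zeta|\le E\quad\text{outside }J^+ .
\end{equation}

\emph{Compressing zones.} Now let $P_1$ and $P_2$ be the suprema of $\int_{J_p}|\sigma|$ and $\int_{J_p}|\zeta|$ over the compressing points. Write $v=\dot\xi+\chi$, where
\[
\xi=(\zeta\circ R)/\dot R,\qquad \chi=(\zeta\circ R)\ddot R/\dot R^2 .
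\]
Change variables and use (Z2) and \eqref{out}. The integrals of $|v|$, $|\xi|$ and $|\chi|$ over a compressing interval $\tilde J_p$ are then at most $qP_1+E$, $q^2P_2+E$ and $O(1/T)P_2+E$, respectively. Moreover,
\[
\begin{aligned}
\sigma&=L\big(h*\psi+\tfrac\mu2(dh*\xi+h*\chi)\big),\\
\zeta&=L\big(S*\psi+\tfrac\mu2(h*\xi+S*\chi)\big).
\end{aligned}
\]
Integration over $J_p$ gives \eqref{mat} with $a_1$ and $a_2$ interchanged. This does not change the eigenvalues of $M$, so again $P_1,P_2\le E$. For $t\in J_p$ it follows that
\[
|\sigma(t)|\le K\sup|h|\int_{\tilde J_p}|v|+E\le E .
\]
Together with \eqref{out} this yields $Y\le c_1\ee^{-c_2T}Y$. Thus $Y=0$ for large $T$.

\emph{A quadratic estimate.} Suppose instead of \eqref{cond} that $K\|W\|_\infty<\sqrt\Lambda$, and choose $q$ with $K\|W\|_\infty\sqrt q<1$. Let $P$ be the supremum of the $L^2(J_p)$ norms of $\dot\sigma$ over the stretching points. In $\dot\sigma=L\,h*\dot u$, restrict $\dot u$ to $\tilde J_p$, which causes an error $E$ on $J_p$. The Plancherel theorem and a change of variables give
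\[
P\le K\|W\|_\infty\sqrt q\,P+E .
\]
Hence $P\le E$. The Cauchy--Schwarz inequality in $\sigma=L\,S*\dot u$ gives $|\sigma|\le E$ on $J^-$, and \eqref{out} follows as before. The same inequality for $P$ then holds for the $L^2(J_p)$ norms of $\sigma$ over the compressing points. The Cauchy--Schwarz inequality in $\sigma=L\,h*u$ gives $Y\le E$ once more. The following theorem is proved.

\begin{thm}\label{th1}
Let $\theta$ be a resonant shape with index $\Lambda$, and let
\[
K<K_0(\Lambda):=\max\Big\{\frac{2\Lambda^2}{a_0\Lambda+a_3},\ \frac{\sqrt\Lambda}{\|W\|_\infty}\Big\}.
\]
Then there is $T_0$, depending only on $A$, $B$, $C$, $\theta$ and $K$, such that for all $T\ge T_0$ the network \eqref{net}, \eqref{delay} is absolutely synchronized at strength $K$ on every connected undirected graph.
\end{thm}

The effect survives a small mismatch between the links. Let $y_i-y_k$ enter $u_i$ with its own delay $T\theta_{ik}(t/T)$, where the $\theta_{ik}$ are $1$-periodic. If $2a_0K<\Lambda$ and the $\theta_{ik}$ are sufficiently close to $\theta$ in $C^1$, the conclusion of Theorem~\ref{th1} still holds.

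Indeed, Lemma~\ref{lem1} is unchanged. Properties (Z1)--(Z3) follow from strict inequalities, so they hold with a different map at each step. Put $Y=\max_i\sup|y_i|$. Take $P=\max_i\sup_{J^-}|\dot y_i|$ in the stretching zones and $P=\max_i\sup_p\int_{J_p}|y_i|$ in the compressing ones. Since $\sum_k\gamma_{ik}\le\lmax$, both satisfy $P\le2a_0KqP+E$ without centering, and the rest of the argument is the same.

\subsection{Desynchronizing Couplings. General Case}\label{sec:des}

To bound $K^*$ from above, nonconstant $T$-periodic solutions of \eqref{scal} are constructed, and Lemma~\ref{lem2} is applied. For such solutions $R$ may be replaced by $F$. Shift time so that the chosen fixed point is $0$. Then $F(t)\to f'(0)t$ in $C^1$ on bounded intervals as $T\to\infty$. Both constructions use the Schauder theorem: a continuous map of a nonempty closed convex subset of a Banach space into a compact part of that subset has a fixed point.

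\emph{A stretching point.} In this construction $q=f'(0)<1$. For $b>0$ define $u_0$ on $(-\infty,0]$ as follows. It vanishes for $t\le-b$. On $(-b,0)$ its derivative is $1$ where $h(-t)>0$, and $0$ elsewhere. The function $\sigma_0=h*u_0$ is continuously differentiable, and
\[
\dot\sigma_0(0)=\int_0^bh_+ .
\]

For $b<D<T$ let $\mathcal U$ be the set of continuous $T$-periodic functions with values in $[0,u_0(0)]$ that coincide with $u_0$ on $[-D,0]$. For $u\in\mathcal U$, $\sigma=h*u$ and $t\in(-D,0]$ one has
\begin{equation}\label{err}
|\sigma(t)-\sigma_0(t)|+|\dot\sigma(t)-\dot\sigma_0(t)|\le b\int_{t+D}^\infty(|h|+|\dot h|).
\end{equation}
Suppose that, for some $\kappa>0$ and all $u\in\mathcal U$,
\begin{equation}\label{A}
\begin{aligned}
&\dot\sigma\ge\kappa &&\text{on }[F(-b),0],\\
&\sigma\le\sigma(F(-b))&&\text{on }[F(-D),F(-b)].
\end{aligned}
\end{equation}
Define $\phi_u$ by $\phi_u(\sigma(F(t)))=u_0(t)$ for $t\in[-b,0]$, and extend it by constants. It is nondecreasing, and its Lipschitz constant is at most $1/(\kappa\min_{[-b,0]}\dot F)$.

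By \eqref{A}, the map $u\mapsto\phi_u(\sigma\circ F)$ takes $\mathcal U$ into itself. It is continuous in the uniform norm, because the slope of $\sigma\circ F$ on $[-b,0]$ is bounded away from zero. Its image is uniformly Lipschitz, because $|\dot\sigma|\le a_2b$. A fixed point is a nonconstant periodic solution of \eqref{scal}. Thus, if \eqref{A} holds for all large $T$, then
\begin{equation}\label{upA}
K_+\le1/(\kappa q).
\end{equation}

Given $\epsilon\in(0,a_0/4)$, choose $b$ and then $d>0$ so that $\dot\sigma_0>a_0/2-\epsilon$ on $[-d,0]$. Put $D=d/(2q)$. If $q$ is small, depending only on the node and $\epsilon$, then $D>b$ and \eqref{err} gives $\dot\sigma\ge a_0/2-2\epsilon$ on $[-d,0]$. For large $T$ one has $F(-D)\ge-d$. Hence \eqref{A} holds with $\kappa=a_0/2-2\epsilon$.

\emph{A compressing point.} Let $Q=f'(0)>1$. Fix $b>0$, $\eta>\sup_{t\ge b}h_+(t)$ and $w>b/(Q-1)$. Put
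\begin{equation}\label{kap}
\kappa=\inf_\rho\int_0^{w+b}(h*\rho)_+\,dt-\eta(w+b),
\end{equation}
where $\rho$ runs over the probability densities on $[0,w]$. Suppose that $\kappa>0$.

Let $\mathcal U$ be the set of continuous $T$-periodic functions $u\ge0$ that vanish on $[w,T]$ and satisfy $\int_0^wu=1$. On $[0,T]$ the earlier periods contribute to $\sigma=h*u$ a term that tends to zero as $T\to\infty$, uniformly in $t$ and $u$. So for large $T$ one has $\sigma\le\eta$ on $[w+b,T]$, and also $F(w)\ge w+b$. Consequently $\tilde u=(\sigma\circ F-\eta)_+$ vanishes on $[w,T]$, and
\[
I(u):=\int_0^w\tilde u\,dt\ge\kappa/Q-o(1).
\]

The continuous map $u\mapsto\tilde u/I(u)$ therefore takes $\mathcal U$ into itself. Since $|\sigma|\le\sup|h|+o(1)$, its values are bounded by a constant. Restrict the map to the elements of $\mathcal U$ bounded by this constant. Its image is then uniformly Lipschitz. A fixed point solves \eqref{scal} with $\phi(s)=(s-\eta)_+/I(u)$, and hence
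\begin{equation}\label{upB}
K_+\le Q/\kappa .
\end{equation}

Since $\|h*\rho-h\|_1\le wa_2$, one has
\[
\kappa\ge\int_0^bh_+-wa_2-\eta(w+b).
\]
As $h$ decays exponentially, $b$ and $\eta$ can be chosen so that $\int_0^bh_+-\eta b>a_0/2-\epsilon$. With $w=2b/(Q-1)$ one obtains $\kappa\ge a_0/2-2\epsilon$ for all large $Q$.

The minimum in \eqref{index} is attained at a point with $q=1/\Lambda$ or with $Q=\Lambda$. So \eqref{upA}, \eqref{upB} and Theorem~\ref{th1} give the asymptotics of the threshold.

\begin{thm}\label{th2}
Let $A$ be Hurwitz, $W\not\equiv0$ and $W(0)=0$. For every $\epsilon>0$ there is $\Lambda_0$ such that, for every resonant shape with index $\Lambda\ge\Lambda_0$ and every connected undirected graph,
\[
\Big(\frac2{\|h\|_1}-\epsilon\Big)\Lambda\le K_-\le K_+\le\Big(\frac2{\|h\|_1}+\epsilon\Big)\Lambda .
\]
\end{thm}

\subsection{Synchronization Threshold of Neural Mass Model Populations}\label{sec:nmm}

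For the node \eqref{nmm} all the bounds become explicit. Theorem~\ref{th1} gives
\begin{equation}\label{low}
K_-\ge\max\Big\{\frac{\ee\Lambda^2}{\Lambda+(\ee^2+1)/2},\ 2\sqrt\Lambda\Big\}>\ee\Lambda-12 .
\end{equation}

At a stretching point with any $q<1$, take $b=1$. Then $u_0(t)=(t+1)_+$ and $\dot\sigma_0(t)=S(t+1)$. Choose $D$ large and then $T$ large. Since $F(-D)\to-qD$, the error \eqref{err} is as small as desired on $[F(-D),0]$.

The function $S$ increases on $[0,1]$, so the first line of \eqref{A} holds with any $\kappa<S(1-q)$. For the second line put $t_1=-(1+q)/2$. On $[t_1,0]$ one has $\dot\sigma>0$. For $t\le t_1$ one has $\sigma_0(t)\le\sigma_0(t_1)<\sigma_0(-q)$, and this strict inequality survives the small error. Hence \eqref{upA} and $\ee^{-q}\le1-q+q^2/2$ give
\begin{equation}\label{nA}
K_+\le\frac{\ee^{1-q}}{q(1-q)}\le\frac\ee q+\frac{\ee q}{2(1-q)} .
\end{equation}

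At a compressing point with any $Q>1$, take $b=1$, so that $\eta>0$ is arbitrary. Since $S$ decreases on $[1,\infty)$,
\[
\int_0^{w+1}h*\rho\,dt=\int_0^wS(w+1-s)\rho(s)\,ds\ge S(w+1).
\]
Letting $\eta\to0$ and $w\to1/(Q-1)$ in \eqref{kap} and \eqref{upB} gives
\begin{equation}\label{nB}
K_+\le(Q-1)\,\ee^{Q/(Q-1)} .
\end{equation}
For $Q\ge2$ the right-hand side is at most $\ee Q+2/(Q-1)$, because $\ee^s\le1+s+(\ee-2)s^2$ on $[0,1]$. This establishes the next theorem.

\begin{thm}\label{th3}
For NMM populations on any connected undirected graph and any resonant shape, $2<K_-\le K_+<\infty$. If the index satisfies $\Lambda\ge2$, then
\[
\ee\Lambda-12<K_-\le K_+\le\ee\Lambda+\frac2{\Lambda-1}.
\]
In particular, the network with the logistic couplings \eqref{logi} is globally synchronized for all large $T$ if $\beta\lmax\max_ig_i\le4(\ee\Lambda-12)$.
\end{thm}

Note that a bound on the slopes is essential. For $\Lambda\ge2$ there is a stretching point with $q\le1/2$, and then $\sigma_0(-q)\ge1-\frac32\ee^{-1/2}>0.09$. The function $\phi_u$ constructed above has values in $[0,1]$ and vanishes below a level close to $\sigma_0(-q)$. Thus $0\le\phi_u(s)/s\le12$, however large $\Lambda$ is. A criterion that uses only sector bounds, such as the circle criterion, cannot certify synchronization for these delays in a sector of width $12/\lmax$.

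\subsection{Neural Mass Model Populations with Arbitrary Long Delays}

One may ask whether a delay of another kind does much better. Let $\Lambda\ge1$, and let $\tau$ be any bounded Lipschitz function with
\begin{equation}\label{rate}
1/\Lambda\le1-\dot\tau\le\Lambda\ \ \text{a.e.},\qquad \tau\ge\tau_0:=500\Lambda^2 .
\end{equation}
Consider \eqref{scal} and \eqref{nmm} with
\[
K=240\Lambda,\qquad \phi(s)=K\min\{(s-1)_+,1\}.
\]
Call a Lipschitz function a \emph{pulse} starting at $b$ if it has the following form:
\begin{enumerate}
\item it vanishes outside $[b,b+K\Lambda]$;
\item it rises to $K$ on some $[b,b_1]$ with slope at least $240$;
\item it equals $K$ on some $[b_1,b_2]$ with $b_2-b_1\ge1/(4\Lambda)$;
\item it is nonincreasing after $b_2$.
\end{enumerate}
It will be shown that each pulse generates another one.

Let $u$ be the sum of a pulse starting at $b$ and an earlier input that has values in $[0,K]$ and vanishes after $b-\tau_0/2$. Put $\sigma=h*u$. For $t\ge b$ the earlier input contributes to each of $\sigma$ and $\dot\sigma$ at most $K(2+\tau_0/2)\ee^{-\tau_0/2}<0.01$ in absolute value.

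Put $t_2=\min\{b_2,b+1/4\}$. On $[b,t_2]$ the input is nondecreasing, so
\[
\sigma\le u/4+0.01,\qquad \dot\sigma\ge0.3u-0.01 .
\]
Hence $\dot\sigma\ge1$ wherever $\sigma\ge1$ on this interval. Next,
\[
\int_b^{t_2}u\,dt\ge\min\{240/32,\ K/(4\Lambda)\}=7.5 .
\]
Therefore $\sigma\ge0.3\cdot7.5-0.01>2$ on $[t_2,b+1/2]$. So $\sigma$ first reaches $1$ at a time $z\in(b,t_2)$, rises to $2$ with slope at least $1$, and stays above $2$ for at least $1/4$.

For $c\in[1,2]$ the function $G=\ee^t(\sigma-c)$ satisfies $\ddot G=\ee^t(\dot u-c)$. It is negative at $b$, convex on $[b,b_1]$, and concave afterwards. Thus the set $\{t\ge b:\sigma(t)>c\}$ is an interval for every such $c$. This means that $\phi(\sigma)$ is nonincreasing after its plateau. For $c=1$ the length of the interval is at most the integral of $\sigma$ over it. This integral is an increment of the function $S*u$, whose values lie in $[0,K]$. So $\phi(\sigma)$ vanishes after $z+K$.

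By \eqref{rate}, composing this excursion of $\phi(\sigma)$ with $R$ gives a pulse that starts at $R^{-1}(z)\ge b+\tau_0$. This is later than $z+K$, and at least $\tau_0/2$ after the end of the old pulse. Adding the new pulse to the input does not change the part of $\sigma$ that generated it, and the argument can be repeated.

Start with a pulse at $b=-\tau_0/2$, and use the response to it on $t\le0$ as the initial function. The sum of all the pulses gives a solution of \eqref{scal} for $t\ge0$ with $\limsup\sigma\ge2$. Lemma~\ref{lem2} yields the last theorem.

\begin{thm}\label{th4}
For NMM populations on any connected undirected graph, every bounded Lipschitz delay satisfying \eqref{rate}, with time in units of $1/\alpha$, has $K^*\le240\Lambda$.
\end{thm}

\section{Examples}\label{sec:ex}

The examples below are analytical and concern NMM populations. No numerical integration is used.

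First consider $\tau(t)=h_1+h_2\sin(h_3t+h_4)$, the form used in the simulations of \cite{PLO22}. Let $h_1>h_2>0$, $0<h_2h_3<1$ and $T=2\pi/h_3$. The shape is resonant if $|h_1-\ell T|<h_2$ for an integer $\ell$. The slopes at the crossings are $\pm d$, where $d=h_3\sqrt{h_2^2-(h_1-\ell T)^2}$, so $\Lambda=1+d$. For $d=0.8$ the bounds \eqref{low} and \eqref{nB} give $2.68<K_-\le K_+<7.6$. A sufficiently long delay of this shape thus synchronizes networks that are not synchronized without delay.

Next, for $0<a<1$ consider
\begin{equation}\label{mob}
\theta(s)=1+\frac1\pi\arctan\frac{a\sin2\pi s}{1+a\cos2\pi s}.
\end{equation}
Here
\[
1-\theta'(s)=\frac{1-a^2}{1+2a\cos2\pi s+a^2},
\]
and the crossings are $s=0$ and $s=1/2$ modulo $1$. The index $\Lambda=(1+a)/(1-a)$ takes every value greater than $1$. So each NMM network is globally synchronized by \eqref{mob} with suitable $a$ and $T$. For $a=0.9$ one has $42.3<K_-\le K_+<51.8$. The delay also satisfies \eqref{rate} for large $T$. By \eqref{low} and Theorem~\ref{th4}, it is optimal in that class up to an absolute constant factor.

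Finally, the logistic couplings themselves can destroy synchronization at a strength of order $\Lambda\ln\Lambda$. Take \eqref{mob} with $\Lambda>5$, and let $K$ satisfy
\[
K\ge7\Lambda(k+1),\qquad k=\ln(4K)+1>1 .
\]
Take two nodes with strength $K$, $g_1=g_2$ and $k_{01}=-k_{02}=k$. Then $\sigma_1$ solves \eqref{scal} with $\phi(s)=4K\Sigma(s-k)$. Place the compressing point at $0$. Let $\mathcal U$ consist of the continuous $T$-periodic functions with
\[
0\le u\le4K,\quad u\le1\text{ on }[\tfrac14,T],\quad \int_0^{1/4}u\ge\frac{k+1}{0.3}.
\]

For $u\in\mathcal U$ and large $T$, the response satisfies $\sigma\le1/\ee$ on $[5/4,T]$. It also satisfies $\sigma\ge k+1-1/\ee-o(1)\ge k$ on $[1/4,1/2]$. Since $F(1/4)>5/4$ and $\phi(1)\le1$, the function $\phi(\sigma\circ F)$ is at most $1$ on $[1/4,T]$. Its integral over $[0,1/4]$ is at least $K/(2\Lambda)-o(1)>(k+1)/0.3$. So it belongs to $\mathcal U$, and these functions are uniformly Lipschitz. The Schauder theorem gives a periodic nonsynchronous regime with one burst per period, for all large $T$.

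\section{Conclusion}\label{sec:concl}

Absolute synchronization was studied in networks of stable linear systems with zero static gain and monotone Lipschitz couplings. For long resonant delays common to all links, the threshold was found asymptotically as $\Lambda\to\infty$. Its leading term depends only on the $L^1$ norm of the impulse response and on the slopes of the delay at the instants when it equals a multiple of its period. For NMM populations the threshold was located up to an additive constant, and its order was shown to be optimal among long delays with the same rate bounds.

The upper bounds in Theorems~\ref{th2}--\ref{th4} concern the whole class of couplings, and a particular logistic network may tolerate more. The required period $T_0$ was not computed. Short delays are not covered, and it remains open whether the constant $240$ can be replaced by $\ee+o(1)$.

\end{document}
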